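# Saving One Feature Is Hard: Limits of Explanations With Relevant Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Izza, Ignatiev, Narodytska, Cooper and Marques-Silva introduced I$\delta$-relevant sets, and computed subset-minimal ones for decision trees in polynomial time. With boolean features and $\delta=2^{-d}$, every set of $d$ features is I$\delta$-relevant, whatever the classifier. This paper shows that improving on this trivial bound by a single feature is hard, even when a far shorter exact explanation exists. Under the Satisfiability Hypothesis (SH), no polynomial-time algorithm finds an I$\delta$-relevant set of $d-1$ features when promised an exact explanation of size $d^{1/2+\gamma}$, for any fixed $\gamma>0$. Unless NP has quasi-polynomial algorithms, the same holds for a promised size of $O(d\log\log N/\log N)$, where $N$ is the size of the tree. Both bounds are nearly tight: the paper approximates a smallest I$\delta$-relevant set within a factor $O(\min\{\log N,\sqrt{d\log d}\})$ in polynomial time. Finally, for a promised size of $d/2$, the time needed to save one feature is $2^{2^{\Theta(\sqrt{\log N})}}$ under SH.

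## 1 Introduction

A $\delta$-relevant set [25] explains a prediction by listing features whose values make that prediction likely. Since these sets are expensive to minimize, Izza et al. [14] replaced the conditional probability in the definition by a joint one. A set is *I$\delta$-relevant* if, with probability at most $\delta$, a random point both agrees with the instance on the set and receives a different prediction. This property is monotone, and so a subset-minimal set can be found by deleting features one at a time. The algorithm runs in polynomial time for decision trees (DTs) and for several knowledge compilation (KC) languages.

The purpose of allowing an error is to obtain short explanations, and the definition itself gives one bound on their length. A random point agrees with the instance on $d$ boolean features with probability $2^{-d}$. Hence, for $\delta=2^{-d}$, any $d$ features will do, and the deletion algorithm never returns more. One would hope to do much better when the prediction has an exact explanation with $k\ll d$ features.

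This paper studies the smallest possible improvement, namely finding an I$\delta$-relevant set with $d-1$ features. First, it shows that this task is hard for DTs even when $k$ is barely larger than $\sqrt d$. Second, it proves a companion bound in terms of the size $N$ of the tree. Third, it gives approximation algorithms that nearly match both bounds. Fourth, it determines the time needed when $k=d/2$, which is superpolynomial but well below exponential. Table 1 lists the results.

| Quantity | Algorithm | Lower bound | Assumption |
|---|---|---|---|
| Largest $k$ handled in polynomial time, in terms of $d$ | $\Omega(\sqrt{d/\log d})$ | hard at $d^{1/2+\gamma}$ | SH |
| The same, in terms of $d$ and $N$ | $\Omega(d/\log N)$ | hard at $O(d\log\log N/\log N)$ | NP $\not\subseteq$ QP |
| Time for $k=d/2$ | $2^{2^{O(\sqrt{\log N})}}$ | $2^{2^{\Omega(\sqrt{\log N})}}$ | SH |

*Table 1: Saving one feature, given that an exact explanation of size at most $k$ exists.*

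**Related work.** For DTs, it is NP-hard to find smallest exact explanations [3], and also smallest or subset-minimal $\delta$-relevant sets [1]. The closest result is due to Kozachinskiy [16]. Unless NP $\subseteq$ QP, one cannot efficiently distinguish DTs on $m$ features that have a set of size $m^{\eta}$ and precision $1-\eta$ from those in which precision $\eta$ requires $m-m^{\eta}$ features. After adding unused features, this shows that saving one feature is hard when a constant number can be saved. It gives no multiplicative gap for I$\delta$-relevant sets, because precision $1-\eta$ is worth only $\log(1/\eta)$ features. Lower bounds for set cover [9, 12, 17, 18] do give multiplicative gaps. However, they only guarantee that a small set leaves some error, whereas ruling out $d-1$ features requires an error on most completions. The reduction below has zero error in one case and error close to one in the other. Global analogues of relevant sets are studied in [4, 15].

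Several ingredients come from earlier work. Sampling a constraint with unfixed features appears in [1, 16], and decoding a small set into lists of labels goes back to [18]. Proposition 1 uses a potential argument in the style of [11]. Proposition 4 adapts the decoding of tensor codes from advice [10, 13]. The algorithms use Wolsey's greedy analysis [26], the supermodularity of the joint error [7], branching on frequently tested features as in tree learning [6], and a balancing argument like Nelson's for set cover [20].

**Organization.** Section 2 fixes the notation. Section 3 converts systems of local tests into DTs, and Section 4 derives the lower bounds. Section 5 gives the algorithms, and Section 6 concludes.

## 2 Preliminaries

**Classification problems & explanations.** The features $\mathcal F=\{1,\dots,m\}$ are boolean, $\mathbf x$ is uniform on $\{0,1\}^m$, and $\log$ is to base 2. We are given a classifier $\kappa$ and an instance $\mathbf v$ with $\kappa(\mathbf v)=c$. The *precision* and the *error* of $\mathcal S\subseteq\mathcal F$ are
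$$
\pi(\mathcal S)=\Pr(\kappa(\mathbf x)=c\mid \mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}),\qquad
\epsilon(\mathcal S)=\Pr(\kappa(\mathbf x)\ne c,\ \mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}).
$$
They are related by
$$
\epsilon(\mathcal S)=2^{-|\mathcal S|}(1-\pi(\mathcal S)). \tag{1}
$$
An exact, or abductive, explanation (AXp) is a subset-minimal set of precision 1.

**Definition 1 (I$\delta$-relevant set [14]).** A set $\mathcal S$ is I$\delta$-relevant if $\epsilon(\mathcal S)\le\delta$.

We call such a set *relevant* when $\delta$ is clear, and write $\mathrm{opt}$ for the least size of one. Throughout, $0<\delta<1/2$ and $d=\lceil\log(1/\delta)\rceil$. By (1), every set of $d$ features is relevant.

**Example 1.** Let $m=13$, $\kappa(\mathbf x)=x_1\wedge x_2\wedge x_3$, $\mathbf v=(1,\dots,1)$ and $\delta=2^{-10}$. The only AXp is $\{1,2,3\}$. The deletion algorithm of [14], run in the order $1,\dots,13$, drops exactly these three features. It returns the ten features that $\kappa$ ignores, with precision $1/8$.

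**Decision trees.** No path of a DT tests a feature twice. The *size* $N$ is the number of paths plus $m$. Let $\Phi(Q)$ be the set of features tested on a path $Q$, and let $I(Q)\subseteq\Phi(Q)$ contain those on which $Q$ disagrees with $\mathbf v$. Let $\mathcal Q$ be the set of paths that do not predict $c$. Each of them has $I(Q)\neq\emptyset$. The error can be computed in polynomial time from
$$
\epsilon(\mathcal S)=\sum_{Q\in\mathcal Q}\mu_Q(\mathcal S),\qquad
\mu_Q(\mathcal S)=\begin{cases}2^{-|\mathcal S\cup\Phi(Q)|}&\text{if }\mathcal S\cap I(Q)=\emptyset,\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

**Definition 2 (Save($k$)).** The input is a DT, an instance, and an integer $d\ge2$, with $\delta=2^{-d}$. It is promised that some AXp has at most $k$ features, where $k$ is a function of $d$ and $N$. The task is to find an I$\delta$-relevant set with at most $d-1$ features.

**Complexity assumptions.** QP denotes deterministic time $2^{(\log n)^{O(1)}}$. We use SH [19] in the following form: there is no $\alpha<1$ such that 3SAT with $n$ clauses can be decided in time $2^{O(n^\alpha)}$. The stronger Exponential Time Hypothesis, whose refutation was recently announced [21], is not used.

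## 3 From Local Tests to Decision Trees

This section builds a DT that runs a random test on a purported proof. The proof is supplied by the fixed features, and the randomness by the unfixed ones. The difficulty is that an explanation may also fix the features that were meant to supply randomness.

**Definition 3 (Test system).** A test system has $\nu$ variables over an alphabet $\Sigma$ and a list of $R$ tests. Each test is a predicate on some of the variables, given by its truth table.

- The system has *width* $p$ if each test involves at most $p$ variables, and each variable is involved in at most a fraction $p/\nu$ of the tests.
- It is *satisfiable* if one assignment satisfies all tests.
- It is *$(\ell,\eta)$-sound* if, whenever each variable is given a list of at most $\ell$ letters, at most a fraction $\eta$ of the tests can be satisfied with letters from the lists. The letters chosen may differ from test to test.

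We first encode letters as sets, so that no small set comes close to containing many of them.

**Proposition 1.** Let $b,g\ge1$ be integers, let $|\Sigma|\le2^g$, and let $M=2g\lceil6b/g\rceil\le12b+2g$. In time $2^{O(M)}$ one can find sets $E(\sigma)\subseteq\{1,\dots,M\}$ of size $2g$, for $\sigma\in\Sigma$, with the following property. For every $W\subseteq\{1,\dots,M\}$ with $|W|\le b$, at most $M+1$ letters $\sigma$ have $|E(\sigma)\cap W|\ge g$.

*Proof.* Arrange the $M$ elements in $2g$ rows of equal length. A *word* takes one element from each row. A random word meets $W$ in at most $g/6$ elements on average, and the rows are independent. So it meets $W$ in at least $g$ elements with probability at most
$$(g/6)^g/g!\le(e/6)^g\le1/|\Sigma|.$$

Choose the words $E(\sigma)$ one at a time. Let $n_W$ count the words chosen so far that meet $W$ in at least $g$ elements, and let $\Psi=\sum_{|W|\le b}2^{n_W}$. Initially $\Psi\le2^M$. A random word multiplies $\Psi$ by at most $1+1/|\Sigma|$ in expectation, and exhaustive search finds a word that does at least as well. At the end $\Psi\le e\,2^M$, and so every $n_W$ is at most $M+1$. $\Box$

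**Proposition 2.** Fix $\eta\in(0,1)$. Consider a test system of width $p$ and a sufficiently large integer $d\ge\nu$. Put
$$
g=\lceil\log(p|\Sigma|/\eta)\rceil,\qquad b=\lceil dp/(\eta\nu)\rceil,\qquad M=2g\lceil 6b/g\rceil .
$$
In time $2^{O(\log^2d+\log R+pM)}$ one can construct a DT and an instance such that:

1. if the system is satisfiable, then some AXp has at most $2g\nu$ features;
2. if the system is $(M+1,\eta)$-sound, then every set of at most $d$ features has precision at most $7\eta$.

*Proof.* The instance is $\mathbf v=(1,\dots,1)$. Each variable $u$ receives a block of $M$ features. Let $E_u(\sigma)$ be the copy in this block of the set $E(\sigma)$ from Proposition 1. The letter $\sigma$ is *lit* at $u$ if all features of $E_u(\sigma)$ have value 1.

A *comb* tests $2d$ fresh features in sequence and leaves through a separate *exit* at the first 0. If all its features are 1, it ends in a leaf of class 1. Let $h=\lceil\log(d/\eta)\rceil$. The tree begins with a comb, a new comb is attached to each exit, and so on for $h$ levels. In particular, $c=\kappa(\mathbf v)=1$.

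Below each of the $(2d)^h$ exits of the last level, the tree proceeds as follows.

- It reads $\lceil\log R\rceil$ fresh *address* features, private to this exit. Their values select a test, with each test having one or two addresses.
- It reads the blocks of all variables of the selected test.
- It predicts 1 if the test can be satisfied with lit letters, and 0 otherwise.

There are at most $2(2d)^h\cdot2R\cdot2^{pM}$ paths. Since $|\Sigma|^p\le2^{pM}$, the tree can be built in the stated time.

Suppose that $(\sigma_u)_u$ satisfies all tests. Fixing the $2g\nu$ features of $\bigcup_uE_u(\sigma_u)$ lights these letters, and so forces class 1. This proves the first claim.

For the second claim, let $|\mathcal S|\le d$. Call $u$ *overloaded* if $\mathcal S$ has more than $b$ features in its block. Give each overloaded variable the empty list, and give every other variable the list
$$L_u=\{\sigma:|E_u(\sigma)\cap\mathcal S|\ge g\}.$$
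By Proposition 1, $|L_u|\le M+1$. Condition on $\mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}$, and consider two events.

- **(i)** The path ends inside a comb. Every comb has at least $d$ unfixed features, so this has probability at most $h2^{-d}\le\eta$.
- **(ii)** The path reaches a last-level exit that has an address feature in $\mathcal S$. There are at most $d$ such exits. Reaching a given one requires $h$ specified features to be 0, so this has probability at most $d2^{-h}\le\eta$.

Now condition also on reaching a given last-level exit with no address feature in $\mathcal S$. Each test is selected with probability at most $2/R$, and the unfixed block features remain uniform and independent of the test. Consider three more events.

- **(iii)** The test involves an overloaded variable. There are at most $d/b$ of those, so this has probability at most $2(d/b)(p/\nu)\le2\eta$.
- **(iv)** The test can be satisfied from the lists. By soundness, this has probability at most $2\eta$.
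- **(v)** Some variable $u$ of the test is not overloaded and has a lit letter outside $L_u$. Such a letter has more than $g$ unfixed features, so this has probability at most $p|\Sigma|2^{-g}\le\eta$.

If none of the five events occurs, then all lit letters of the test's variables belong to the lists, and the lists cannot satisfy the test. The prediction is then 0. Hence $\pi(\mathcal S)\le7\eta$. $\Box$

## 4 Lower Bounds for Relevant Sets

We apply Proposition 2 to two test systems. Below, $\varphi$ is a 3CNF formula with $n$ clauses, and $\eta\in(0,1)$ is fixed.

**Proposition 3.** Given $\varphi$ and $\ell\ge2$, one can construct in time $n^{O(\log\ell)}$ a test system of width 2 with $|\Sigma|=\ell^{O(1)}$. It is satisfiable if $\varphi$ is, and $(\ell,\eta)$-sound otherwise.

*Proof.* The PCP theorem [2] and parallel repetition [23], in the regular form used in [9], give the following within these bounds. There is a system of two-variable tests on the edges of a biregular bipartite graph, which is satisfiable if $\varphi$ is. Otherwise, no assignment satisfies more than a fraction $\eta/\ell^2$ of the tests.

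Let the sides be $U$ and $V$. Make $|V|$ copies of each variable of $U$ and $|U|$ copies of each variable of $V$, and repeat each test for all pairs of copies. The graph becomes regular, so the width is 2. The optimum fraction is unchanged, as one sees by keeping a random copy of each variable.

Finally, choosing a random letter from each nonempty list satisfies a test with probability at least $1/\ell^2$ whenever the lists can satisfy it. This gives soundness. $\Box$

To reach the exponent $1/2$, the proof encoded by the variables must have nearly linear length, while the lists are polynomially long. The second system has both properties.

**Proposition 4.** Fix an integer $t\ge2$. Given $\varphi$ with $n$ large, one can compute an integer $w$ with $n\le w^t\le n(\log n)^{O(1)}$ and, in time $2^{O(w^4)}$, a test system of width $w^2$ with
$$\nu=tw^{t-1},\qquad|\Sigma|\le w^w,\qquad R\le2^{w^2}.$$
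It is satisfiable if $\varphi$ is, and $(n^2,\eta)$-sound otherwise.

(See the supplementary material for the proof.) We can now prove the main result.

**Proposition 5.**

- **(a)** Under SH, for every $\gamma>0$, Save($d^{1/2+\gamma}$) has no polynomial-time algorithm.
- **(b)** There is a constant $A$ such that Save($A\,d\log\log N/\log N$) has no quasi-polynomial-time algorithm, unless NP $\subseteq$ QP.
- **(c)** Under SH, for every constant $r\ge2$ there is $a>0$ such that Save($d/r$) cannot be solved in time $O\big(2^{2^{a\sqrt{\log N}}}\big)$.

*Proof.* Take $\eta=1/15$. In the second case of Proposition 2, every $\mathcal S$ with $|\mathcal S|\le d-1$ has precision below $1/2$. By (1), it has $\epsilon(\mathcal S)>2^{-d}$, so no relevant set has fewer than $d$ features. Provided the promise holds in the first case, an algorithm for Save therefore decides $\varphi$: run it up to its time bound and check its output with (2). It remains to choose the parameters.

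(a) We may assume $\gamma\le1/4$. Use Proposition 4 with $t=\lceil11/\gamma\rceil$, so that $w\le n^{\gamma/10}$ for large $n$. Set $d=\lfloor n^{2-2\gamma}\rfloor\ge\nu$. Then $g=O(w\log w)$, and
$$2g\nu\le n(\log n)^{O(1)}\le d^{1/2+\gamma},$$
because $(2-2\gamma)(1/2+\gamma)\ge1+\gamma/2$. So the promise holds when $\varphi$ is satisfiable.

Moreover $b=O(dw^3/n)$, which gives $M=O(n^{1-2\gamma}w^3)$. Hence $M+1\le n^2$, as soundness requires, and $pM=O(n^{1-2\gamma}w^5)=O(n^{1-\gamma})$. The whole construction takes time $2^{O(n^{1-\gamma})}$. A polynomial-time algorithm for Save would decide $\varphi$ within a bound of the same form, contradicting SH.

(b) Let $r$ be a large integer, and use Proposition 3 with $\ell=r^2$. Then $g=O(\log r)$. Set $d=2g\nu r$, so that an AXp of size at most $d/r$ exists when $\varphi$ is satisfiable. We get $M=O(r\log r)$, and so $M+1\le\ell$ once $r$ exceeds an absolute constant. Both $\log N$ and the logarithm of the construction time are
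$$O(\log^2n\,\log^2r+r\log r). \tag{3}$$
For $r=\lceil\log^3n\rceil$, this is $O(r\log r)$. Thus the reduction is quasi-polynomial and $r=\Omega(\log N/\log\log N)$, as required.

(c) Increasing $r$ only strengthens the promise, so we may use the construction of (b) with a large constant $r$. By (3), it takes time $2^{O(\log^2n)}$, and $\sqrt{\log N}\le B\log n$ for some constant $B$. With $a=1/(2B)$, the assumed algorithm would decide $\varphi$ in time $2^{O(\sqrt n)}$. $\Box$

**Precision.** The constant $\eta$ can be made arbitrarily small, at the cost of changing $A$ and $a$. Hence, under the same promises and assumptions, it is hard to find a set of at most $d$ features whose precision exceeds any fixed positive constant. So the good precision observed in the experiments of [14] cannot be guaranteed by any efficient method that returns subset-minimal I$\delta$-relevant sets, even when a short AXp exists.

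**KC languages.** The lower bounds carry over to every language into which DTs translate in polynomial time. These include free binary decision diagrams and d-DNNF circuits.

## 5 Matching Algorithms for DTs

This section shows that Proposition 5 leaves little room for improvement. The first three results hold for every $\delta$ and need no promise on AXps. All values $\delta<2^{-m}$ define the same relevant sets, so for these results we assume $d\le m+1\le N$. We also assume $\mathrm{opt}\ge1$, and write $\mathcal S^*$ for a smallest relevant set.

**Greedy selection.** A *greedy step* for a set function $f$ adds the feature that decreases $f$ the most. Suppose that $f$ is nonincreasing and supermodular, and that $f(\mathcal S^*)\le y<f(\mathcal S)$. The decreases offered by the individual features of $\mathcal S^*$ sum to at least $f(\mathcal S)-y$. So a greedy step multiplies $f(\mathcal S)-y$ by at most $1-1/\mathrm{opt}$. Applied to $\epsilon$ alone, this argument gives a ratio that grows with $d$. A preliminary phase removes that dependence.

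**Proposition 6.** A relevant set of size $O(\mathrm{opt}\cdot\log N)$ can be found in polynomial time.

*Proof.* For $Q\in\mathcal Q$, let $a_{Q,i}$ be $d$ if $i\in I(Q)$, 0 if $i\in\Phi(Q)\setminus I(Q)$, and 1 otherwise. Define
$$f(\mathcal S)=\sum_{Q\in\mathcal Q}\max\Big\{0,\ d-|\Phi(Q)|-\sum_{i\in\mathcal S}a_{Q,i}\Big\}.$$
Each term is a convex nonincreasing function of a sum of nonnegative weights, so $f$ is nonincreasing and supermodular. By (2), the term of $Q$ vanishes exactly when $\mu_Q(\mathcal S)\le\delta$. In particular, $f(\mathcal S^*)=0$. Since $f$ is integer-valued and at most $N^2$, greedy steps from $\emptyset$ reach $f=0$ after $O(\mathrm{opt}\cdot\log N)$ additions. At that point $\epsilon(\mathcal S)\le N\delta$.

Continue with greedy steps for $\epsilon$ until the set is relevant. This function is supermodular, since it measures the points of other classes that no chosen feature excludes. After at most $\lceil2\,\mathrm{opt}\ln N\rceil$ steps, $\epsilon(\mathcal S)\le(1+1/N)\delta$. Some path $Q$ carries at least a fraction $1/N$ of this error, and adding any feature of $I(Q)$ removes it. So one more step gives error at most $(1-1/N)(1+1/N)\delta\le\delta$. $\Box$

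**Branching on frequently tested features.** A feature that is rarely tested roughly halves the error, whichever feature it is. It is therefore enough to search among the frequently tested ones.

**Proposition 7.** Given $1\le k\le d$, one can find in time $d^{O(k)}N^{O(1)}$ a relevant set that has size at most $\mathrm{opt}+1$ whenever $\mathrm{opt}\le k$.

*Proof.* Let $\lambda=d+\log N$ and $\theta=1/(8k)$. For a set $\mathcal S$ that is not relevant, draw $Q\in\mathcal Q$ with probability $\mu_Q(\mathcal S)/\epsilon(\mathcal S)$. By (2) and Jensen's inequality,
$$\mathbb E\,|\Phi(Q)|\le\mathbb E\log\frac1{\mu_Q(\mathcal S)}\le\log\frac N{\epsilon(\mathcal S)}\le\lambda .$$
Call $i\notin\mathcal S$ *heavy* for $\mathcal S$ if $\Pr(i\in\Phi(Q))>\theta$, and *light* otherwise. At most $8k\lambda$ features are heavy. Adding a feature halves $\mu_Q$ on every path that does not test it. So adding a light feature multiplies the error by at most $(1+\theta)/2$.

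If $m\le8k\lambda+k$, try all sets of size at most $k$, and return a smallest relevant one, or $\mathcal F$ if there is none. Otherwise, explore all sets of size at most $k$ that arise from $\emptyset$ by repeatedly adding a heavy feature. Complete each explored set by greedy steps for $\epsilon$, and return the smallest result.

Suppose $\mathrm{opt}\le k$, and let $\mathcal S$ be a maximal explored subset of $\mathcal S^*$. If $\mathcal S$ is relevant, we are done. Otherwise, all features of $J=\mathcal S^*\setminus\mathcal S$ are light for $\mathcal S$. The paths that test none of them carry at least $7/8$ of $\epsilon(\mathcal S)$, and so
$$\delta\ge\epsilon(\mathcal S^*)\ge\tfrac78\,2^{-|J|}\epsilon(\mathcal S).$$
Since $m>8k\lambda+k$, every set of size at most $k$ that is not relevant has a light feature. The greedy completion of $\mathcal S$ therefore stops within $|J|+1$ steps, because after that many the error would be at most
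$$\tfrac47(1+\theta)^{k+1}\delta\le\tfrac47e^{1/4}\delta<\delta.$$

The running time is $(k\lambda)^{O(k)}N^{O(1)}$. This is $d^{O(k)}N^{O(1)}$, since $k\le d$ and $(\ln N)^k\le k!\,N$. $\Box$

**Proposition 8.** A smallest I$\delta$-relevant set of a DT can be approximated in polynomial time within a factor $O(\min\{\log N,\sqrt{d\log d}\})$. Consequently, for some constant $a>0$, both Save($a\,d/\log N$) and Save($a\sqrt{d/\log d}$) can be solved in polynomial time.

*Proof.* If $\log N\le\sqrt{d\log d}$, use Proposition 6. Otherwise, run Proposition 7 with $k=\lceil\sqrt{d/\log d}\rceil$. This takes polynomial time, since $k\log d=O(\log N)$. Return the smaller of its output and an arbitrary set of $\min\{d,m\}$ features. The ratio is at most 2 if $\mathrm{opt}\le k$, and at most $d/k\le\sqrt{d\log d}$ otherwise. The claim about Save follows because every AXp is relevant. $\Box$

**A subexponential algorithm.** The nested combs of Proposition 2 make the tree quasi-polynomially large. The next result shows that this cost cannot be avoided under SH. Its proof uses the familiar fact that a random restriction makes a small DT shallow.

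**Proposition 9.** Save($d/2$) can be solved in time $2^{2^{O(\sqrt{\log N})}}$.

*Proof.* Let $q=\lceil\sqrt{\log N}\rceil$, $h=8q+8$ and $K=h2^{h+q}$. Let $\mathcal X$ be an AXp with $|\mathcal X|\le d/2$. If $d<2K+2$ or $m<d+K$, there are only $N^{O(K)}$ sets of size $\min\{d-1,m\}$. One of them contains $\mathcal X$, and we try them all.

Otherwise, enumerate all pairs of a set $\mathcal P$ of at most $K$ paths and a set $Z$ of at most $K$ features. For each pair, form
$$\mathcal S_0=\bigcup_{P\in\mathcal P}\Phi(P)\setminus Z.$$
Where possible, extend $\mathcal S_0$ arbitrarily to a set $\mathcal S$ of $d-1$ features disjoint from $Z$, and check whether $\mathcal S$ is relevant. The time is $N^{O(K)}$, which is within the stated bound. We show that some pair succeeds.

Put each feature outside $\mathcal X$ into a random set $Y$, independently with probability $2^{-q}$. Draw $\mathbf x$ uniformly among the points that agree with $\mathbf v$ outside $Y$, and let $P$ be its path. This path predicts $c$, because $\mathbf x$ agrees with $\mathbf v$ on $\mathcal X$. A union bound over paths gives
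$$\Pr(|I(P)|\ge j)\le N2^{-qj}\le2^{q(q-j)},$$
and so $\mathbb E|I(P)|\le q+1$.

Whether $P$ tests a feature $i$ depends only on the other coordinates of $\mathbf x$. Summing over $i\notin\mathcal X$ therefore gives
$$\mathbb E|\Phi(P)\cap Y|=2\,\mathbb E|I(P)|\le h/4,\qquad \mathbb E|\Phi(P)\setminus\mathcal X|=2^q\,\mathbb E|\Phi(P)\cap Y|\le2^qh/4 .$$
By Markov's inequality, with probability at least $1/2$ we have both
$$|\Phi(P)\cap Y|\le h\quad\text{and}\quad|\Phi(P)\setminus\mathcal X|\le2^qh. \tag{4}$$

Fix a set $Y$ for which (4) has conditional probability at least $1/2$. Let $\mathcal P$ consist of the paths that satisfy (4) and have positive probability given $Y$. Each has probability $2^{-|\Phi(P)\cap Y|}\ge2^{-h}$, and so $|\mathcal P|\le2^h$. Let $Z$ contain the features of $Y$ tested on these paths. Then $|Z|\le K$ and $|\mathcal S_0|\le d/2+K\le d-1$. Since $m\ge d+K$, the extension $\mathcal S$ exists.

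On the paths of $\mathcal P$, the features outside $\mathcal S$ are exactly those of $Y$. So these paths keep their probabilities when we condition on $\mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}$ instead. Thus $\pi(\mathcal S)\ge1/2$, and (1) gives $\epsilon(\mathcal S)\le2^{-d}$. $\Box$

In particular, a polynomial-time reduction from 3SAT to Save($d/2$) would solve 3SAT in time $2^{n^{o(1)}}$. This explains why Proposition 5(b) uses a quasi-polynomial reduction.

## 6 Conclusions

Subset-minimal I$\delta$-relevant sets [14] have at most $d=\lceil\log(1/\delta)\rceil$ features, for a reason unrelated to the classifier. This paper identifies when a short exact explanation lets an efficient algorithm do better on DTs. Under SH, the threshold is an explanation of size $d^{1/2\pm o(1)}$. Below it, a shorter relevant set can be found in polynomial time. Above it, not even one feature can be saved in the worst case.

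The lower bounds are conditional, and they concern small $\delta$, since exhaustive search is polynomial when $\delta$ is fixed. In terms of the size of the tree, a factor of $\log\log N$ remains between Propositions 5(b) and 8.

## References

1. M. Arenas, P. Barceló, M. Romero, and B. Subercaseaux. On computing probabilistic explanations for decision trees. In *NeurIPS*, 2022.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.
3. P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *NeurIPS*, 2020.
4. S. Bassan, X. Huang, and G. Katz. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026.
5. E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.
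6. G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. arXiv:2109.00637, 2021.
7. L. Bounia and F. Koriche. Approximating probabilistic explanations via supermodular minimization. In *UAI*, 2023.
8. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.
9. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.
10. P. Gopalan, V. Guruswami, and P. Raghavendra. List decoding tensor products and interleaved codes. In *STOC*, 2009.
11. V. Guruswami, J. Håstad, M. Sudan, and D. Zuckerman. Combinatorial bounds for list decoding. *IEEE Trans. Inf. Theory*, 48(5), 2002.
12. V. Guruswami and X. Ren. Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685, 2026.
13. B. Hemenway, N. Ron-Zewi, and M. Wootters. Local list recovery of high-rate tensor codes and applications. In *FOCS*, 2017.
14. Y. Izza, A. Ignatiev, N. Narodytska, M. C. Cooper, and J. Marques-Silva. Efficient explanations with relevant sets. arXiv:2106.00546, 2021.
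15. F. Koriche and L. Bounia. Learning global probabilistic explanations. arXiv:2611.29493, 2026.
16. A. Kozachinskiy. Inapproximability of sufficient reasons for decision trees. arXiv:2304.02781, 2023.
17. B. Lin and X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623, 2026.
18. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5), 1994.
19. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
20. J. Nelson. A note on set cover inapproximability independent of universe size. ECCC TR07-105, 2007.
21. OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
22. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.
23. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.
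24. I. S. Reed and G. Solomon. Polynomial codes over certain finite fields. *J. SIAM*, 8(2), 1960.
25. S. Wäldchen, J. MacDonald, S. Hauch, and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *J. Artif. Intell. Res.*, 70, 2021.
26. L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4), 1982.

## Supplementary Material

### Proof of Proposition 4

We use the quasi-linear PCP theorem [5, 8], followed by the standard reduction to bounded occurrences [22]. Together they give a constant $\beta>0$ and a polynomial-time map from $\varphi$ to a 3CNF formula $\psi$ with these properties:

- $\psi$ has $n'\le n(\log n)^{O(1)}$ clauses, and each variable occurs in $O(1)$ of them;
- if $\varphi$ is satisfiable, then so is $\psi$;
- otherwise, every assignment violates at least a fraction $\beta$ of the clauses of $\psi$.

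By taking disjoint copies of $\psi$, we may assume $n'\ge n$.

**The system.** The assignment is encoded with a tensor power of a Reed–Solomon code [24]. Let $h=\lceil(3n')^{1/t}\rceil$, let $w$ be a prime in $[2h,4h]$, and let $F$ be the field with $w$ elements. Thus $w^t=\Theta(n')$ and $w^t\ge n$. Fix $H\subseteq F$ of size $h$, and identify the variables of $\psi$ with distinct *positions* in $H^t$. A field value at a position is read as true if it is nonzero.

The variables of the test system are the $tw^{t-1}$ axis-parallel lines of $F^t$. The letters are the univariate polynomials of degree less than $h$, viewed as functions on a line.

Let $s=\lceil\log^2n\rceil$. A random test is drawn as follows, and the system lists one test for each outcome.

1. For $i=1,\dots,t$, draw $s$ independent uniform elements of $F$, and let $T_i$ be the set they form.
2. Draw $w$ independent uniform clauses of $\psi$.

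The *cone* of a position $z$ consists of the lines
$$\{z_1\}\times\dots\times\{z_{i-1}\}\times F\times\{y_{i+1}\}\times\dots\times\{y_t\},\qquad1\le i\le t,\quad y_j\in T_j .$$
Its line in direction $t$ contains $z$. The test involves the cones of all positions in the drawn clauses. It accepts if the polynomials on these lines agree wherever two lines meet, and the resulting values satisfy the drawn clauses.

If $\psi$ is satisfiable, interpolate a satisfying assignment by a polynomial of degree less than $h$ in each of the $t$ coordinates. Its restrictions to the lines satisfy every test.

**Size and width.** For large $n$, there are $w^{st}(n')^w\le2^{w^2}$ tests, and each involves at most $3wts^{t-1}\le w^2$ lines. All truth tables can therefore be written in time $2^{O(w^4)}$.

Fix a line in direction $i$. At most $w^{t-i+1}$ positions share its first $i-1$ coordinates, and each position occurs in a drawn clause with probability $O(w/n')=O(w^{1-t})$. Independently, the last $t-i$ coordinates of the line lie in their sets $T_j$ with probability at most $(s/w)^{t-i}$. So the line is involved with probability $O(s^tw^{2-t})$, which is at most $w^2/\nu$ for large $n$. The system thus has width $w^2$.

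**Soundness.** Suppose that $\varphi$ is unsatisfiable, and give each line a list of at most $n^2$ polynomials. Call $(T_1,\dots,T_t)$ *separating* if, for every $i$ and every line in direction $i$, distinct members of its list differ somewhere on $T_i$. Two distinct letters agree on at most half of $F$. So the sets fail to be separating with probability at most $\nu n^42^{-s}=o(1)$.

Fix separating sets, and let
$$G_i=F^i\times T_{i+1}\times\dots\times T_t,\qquad 0\le i\le t.$$
For $i\ge1$, the set $G_i$ is a disjoint union of lines in direction $i$. Each of these lines meets $G_{i-1}$ in the points whose $i$-th coordinate lies in $T_i$.

Extend each function $\alpha:G_0\to F$ to a function $f_\alpha:F^t\to F$ in $t$ stages. Stage $i$ treats every line of $G_i$ in direction $i$. If a member of its list agrees with the values already assigned on the line, that member is unique, and it is used to fill the line. Otherwise, the missing values are set to 0.

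The functions $f_\alpha$ do not depend on the drawn clauses, and there are at most $w^{s^t}$ of them. Hence the probability that one of them satisfies all $w$ drawn clauses is at most
$$w^{s^t}(1-\beta)^w=o(1).$$

It remains to show that this event occurs whenever the test can be satisfied from the lists. In that case, the chosen polynomials define a function $f$ on the union of the involved lines. This union contains $G_0$, which is covered by the lines in direction 1 of any cone. Let $\alpha$ be the restriction of $f$ to $G_0$.

We claim that $f_\alpha=f$ on every line of every involved cone, and argue by induction on the direction $i$. Such a line lies in $G_i$. Consider its points whose $i$-th coordinate is in $T_i$. If $i=1$, they lie in $G_0$. If $i>1$, each lies on a line in direction $i-1$ of the same cone. In both cases $f_\alpha$ and $f$ agree on these points. The restriction of $f$ to the line belongs to its list, so it is the member used at stage $i$. This proves the claim.

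In particular, $f_\alpha$ agrees with $f$ at all positions of the drawn clauses, and so it satisfies those clauses. The fraction of tests that can be satisfied from the lists is therefore $o(1)$, which is at most $\eta$ for large $n$. $\Box$
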